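# Kurtosis maximization for a particular set of dependent sources: an elementary proof and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

This article concerns the blind extraction of one of the dependent sources $a$, $a\epsilon$, $\epsilon$, where $\epsilon$ is a random sign. Castella, Rafi, Comon and Pieczynski described the maxima of the absolute kurtosis of their mixtures, using a computer algebra enumeration of 26 critical points. We replace the enumeration by one identity and the triangle inequality. The published statement turns out to be false, because a factor 6 is missing from the expansion of the kurtosis. Under the same assumptions, we determine all global maxima for every value of the kurtosis $\kappa$ of $a$: the criterion is a contrast exactly when $\kappa<-1/2$. The same argument proves the published classification, up to a misprint, for the polynomial from which it was derived.

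**Keywords:** Blind source separation, Dependent sources, Kurtosis, Contrast function, Sum of squares

## 1 Introduction

Blind source separation (BSS) aims at recovering signals from unknown mixtures, most often by assuming that these signals are independent [1]. In a multi-input/single-output (MISO) approach, one source is then extracted by maximizing the absolute kurtosis of a normalized output. The classical justification rests on the inequality $\sum_i g_i^4\le(\sum_i g_i^2)^2$; see [2,3] and [4, Theorem 2].

Several works relax independence. Identifiability under weaker conditions on the cumulants is studied in [5,6], and a condition under which fourth-order methods return a $\pi/4$ rotation of two dependent sources is given in [7]. Closest to the present article is the work of Castella, Rafi, Comon and Pieczynski [8], which builds on [9]. Its main theoretical result, [8, Proposition 1], lists the maxima of the absolute kurtosis for the sources $(a,a\epsilon,\epsilon)$. The proof computes all fourth-order cross-cumulants, triangularizes a Lagrange system by computer, compares its 26 solutions and treats a degenerate case separately. We know of no other proof, and of no earlier correction.

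We show that the classical argument of [2,3] still applies, once the fourth powers $g_i^4$ are replaced by the three squares
$$(g_1^2-g_2^2)^2,\qquad (2g_1g_2)^2,\qquad g_3^4 .$$
No derivative is taken, and no result of [8] is used.

We stress that **[8, Proposition 1] cannot be proved as printed**, since it admits counterexamples. We prove the corrected statement, with no additional assumption and over the whole parameter range. We also recover the classification that the computer calculation in [8] actually establishes, so the simplification does not depend on the correction.

Section 2 sets out the model. Section 3 contains the main proof and the comparison with the published statement. Section 4 treats the companion results of [8], and Section 5 concludes.

## 2 Model and criterion

### 2.1 Mixture and sources

The observations are $\mathbf x=\mathbf A\mathbf s$, with $\mathbf A$ square and invertible. Any linear output can thus be written $y=\mathbf g\mathbf s$, where $\mathbf g$ is a real row vector. The sources are those of [8]:

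**A1.** The variable $\epsilon$ is uniform on $\{-1,+1\}$. The real variable $a$ is independent of $\epsilon$, with $\mathbb E\{a\}=\mathbb E\{a^3\}=0$, $\mathbb E\{a^2\}=1$ and $\mathbb E\{a^4\}<\infty$. The sources are
$$s_1=a,\qquad s_2=a\epsilon,\qquad s_3=\epsilon .$$

The kurtosis of a zero-mean variable is $\kappa_4^{(y)}\triangleq\mathbb E\{y^4\}-3\,\mathbb E\{y^2\}^2$. We write $\kappa\triangleq\kappa_4^{(a)}$. Since $\mathbb E\{a^4\}\ge\mathbb E\{a^2\}^2=1$, we have $\kappa\ge-2$. The condition $\kappa\ne0$ imposed in [8] will not be needed.

The criterion to be maximized is
$$\mathbf g\mapsto|\kappa_4^{(y)}|^\alpha,\qquad \|\mathbf g\|=1,\quad\alpha\ge1. \tag{1}$$
It is a *MISO contrast* if each of its global maximizers has a single non-zero entry. The maximizers do not depend on $\alpha$.

### 2.2 Notations

We set
$$w_1\triangleq(g_1^2-g_2^2)^2,\qquad w_2\triangleq(2g_1g_2)^2,\qquad w_3\triangleq g_3^4,\qquad r\triangleq g_1^2+g_2^2,$$
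so that
$$w_1+w_2=r^2. \tag{2}$$
We also introduce three sets of unit vectors, in which all signs are free:
$$V_1\triangleq\{(\pm1,0,0),(0,\pm1,0)\},\qquad V_2\triangleq\{\tfrac1{\sqrt2}(\pm1,\pm1,0)\},\qquad V_3\triangleq\{(0,0,\pm1)\}.$$
On $V_i$, we have $w_i=1$ and $w_j=0$ for $j\ne i$. The vectors of $V_1$ extract $s_1$ or $s_2$, those of $V_3$ extract $s_3$, and those of $V_2$ are not separating. Finally, $C$ denotes the unit circle of the plane $g_3=0$.

## 3 Three dependent sources

### 3.1 Decomposition of the kurtosis

The kurtosis of the output is a linear combination of the three squares:

**Lemma 1.** *Under A1, the output $y=\mathbf g\mathbf s$ is zero-mean and*
$$\kappa_4^{(y)}=\kappa\,w_1+(2\kappa+3)\,w_2-2\,w_3. \tag{3}$$

*Proof.* Write $y=au+g_3\epsilon$ with $u=g_1+g_2\epsilon$. From $u^2=r+2g_1g_2\epsilon$, we get $\mathbb E\{u^2\}=r$ and $\mathbb E\{u^4\}=r^2+w_2$. In the expansions of $y$, $y^2$ and $y^4$, the terms that are odd in $a$ have zero mean. Hence $\mathbb E\{y\}=0$ and
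$$\mathbb E\{y^2\}=r+g_3^2,\qquad \mathbb E\{y^4\}=(\kappa+3)(r^2+w_2)+6rg_3^2+g_3^4 .$$
Thus $\kappa_4^{(y)}=\kappa r^2+(\kappa+3)w_2-2w_3$, which is (3) by (2). □

The maxima of any such combination can be read from its coefficients:

**Lemma 2.** *Let $F=c_1w_1+c_2w_2+c_3w_3$ with real coefficients, and assume $M\triangleq\max_i|c_i|>0$. The maximum of $|F|$ on the unit sphere is $M$. It is reached exactly on the sets $V_i$ for which $|c_i|=M$, together with the whole circle $C$ if $c_1=c_2=\pm M$.*

*Proof.* By (2) and $r+g_3^2=1$,
$$|F|\le M(w_1+w_2+w_3)=M(1-2rg_3^2)\le M .$$
Since $F=c_i$ on $V_i$, the bound is reached. A maximizer therefore has $rg_3^2=0$, and lies in $V_3$ or on $C$.

At a point of $C$ outside $V_1\cup V_2$, the weights $w_1,w_2$ are positive with sum 1, and $F=c_1w_1+c_2w_2$. Such an average of two numbers of $[-M,M]$ equals an endpoint of this interval if and only if both numbers equal that endpoint. □

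### 3.2 Maxima of the kurtosis criterion

We can now give the corrected form of [8, Proposition 1].

**Proposition 1.** *Under A1, the criterion (1) is a MISO contrast if and only if $\kappa<-\frac12$. Its set of global maximizers is:*

- *$V_1\cup V_3$ if $\kappa=-2$ (any of the three sources is extracted);*
- *$V_3$ if $-2<\kappa<-\frac12$ (the source $s_3$ is extracted);*
- *$V_2\cup V_3$ if $\kappa=-\frac12$;*
- *$V_2$ if $\kappa>-\frac12$ (the output is $(\pm s_1\pm s_2)/\sqrt2$).*

*Proof.* By Lemma 1, we may apply Lemma 2 with $(c_1,c_2,c_3)=(\kappa,\,2\kappa+3,\,-2)$. For $\kappa=-2$, this triple is $(-2,-1,-2)$, which gives the first case. For $\kappa>-2$, we have $c_3<c_1<c_2$, hence $|c_1|<M$. Since $c_2>-1$, the number $|c_2|$ is less than, equal to or greater than $|c_3|=2$ according as $\kappa$ is less than, equal to or greater than $-\frac12$. □

### 3.3 Comparison with the published statement

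#### 3.3.1 A counterexample

According to [8, Proposition 1], the criterion (1) is a contrast for every $\kappa\ne2$, and it extracts $s_3$ whenever $-2<\kappa<2$.

Let $a$ take the values $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. Then A1 holds with $\kappa=1$, and the three sources have kurtoses $1,1,-2$. The mixture
$$y=\frac{s_1+s_2}{\sqrt2}=\frac{a(1+\epsilon)}{\sqrt2}$$
satisfies $y^2=8$ with probability $\frac18$, and vanishes otherwise. Its kurtosis is $8-3=5$, so no source maximizes (1).

The discrepancy arises because the proof in [8] identifies $\kappa_4^{(y)}$ with
$$P(\mathbf g)\triangleq\kappa(g_1^4+g_2^4)+(\kappa+2)g_1^2g_2^2-2g_3^4 . \tag{4}$$
However, the cross-cumulant $\mathrm{Cum}\{s_1,s_1,s_2,s_2\}=\kappa+2$ occurs $\binom42=6$ times in the multilinear expansion. The coefficient of $g_1^2g_2^2$ should be $6(\kappa+2)$, as one also finds by expanding (3).

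By Proposition 1, the printed assertions are true for $\kappa<-\frac12$. They are also true for $\kappa=2$, where they announce either $s_3$ or a mixture of $s_1$ and $s_2$, although only the latter occurs. They fail for all other admissible $\kappa$.

#### 3.3.2 Maxima of the published polynomial

The problem solved by computer in [8] is the maximization of $|P|$. It is another instance of Lemma 2.

**Proposition 2.** *The set of maximizers of $|P|$ on the unit sphere is:*

- *$V_1$ if $\kappa>2$;*
- *$V_3$ if $-2<\kappa<2$;*
- *$V_1\cup V_3$ if $\kappa=-2$;*
- *$C\cup V_3$ if $\kappa=2$.*

*Remark 1.* These are the four cases of [8, Proposition 1], except that the first one is printed there with $s_3$ in place of $s_2$. The values in [8, Table 1] show that this is a misprint.

*Proof.* We have $P=\kappa w_1+\frac{3\kappa+2}4w_2-2w_3$. If $\kappa\ne2$, the middle coefficient lies strictly between $\kappa$ and $2$, so its modulus is less than $M=\max(|\kappa|,2)$. Lemma 2 then gives the first three cases by comparing $|\kappa|$ with 2. If $\kappa=2$, the coefficients are $(2,2,-2)$, and Lemma 2 gives the last case. □

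## 4 Companion results

This section is not needed for the proofs above.

### 4.1 Two dependent sources

The missing factor also affects [8, Proposition 2], where the contrast property for $(s_1,s_2)$ alone is said to hold exactly when $\kappa\notin[-\frac27,2]$. We identify the unit vectors of $\mathbb R^2$ with $C$.

**Proposition 3.** *Under A1, the maximum of $|\kappa_4^{(y)}|$ on $C$ is $m\triangleq\max(|\kappa|,|2\kappa+3|)>0$. The set of maximizers is $V_1$ if $\kappa<-1$, $V_1\cup V_2$ if $\kappa=-1$, and $V_2$ if $\kappa>-1$.*

*Remark 2.* This agrees with [7, Theorem 2.1] on the JADE criterion. The condition given there for a $\pi/4$ rotation is $(k_1+k_2+6c)^2>8(k_1^2+k_2^2)$. For kurtoses $k_1=k_2=\kappa$ and cross-cumulant $c=\kappa+2$, it reduces to $\kappa>-1$.

*Proof.* Apply Lemma 2 to $(\kappa,\,2\kappa+3,\,0)$, noting that $c_1\neq c_2$. The function $F$ equals $\kappa_4^{(y)}$ on $C$, and all maximizers of $|F|$ lie on $C$. It remains to observe that $(2\kappa+3)^2-\kappa^2=3(\kappa+1)(\kappa+3)$ has the sign of $\kappa+1$. □

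### 4.2 Simultaneous separation

The simulations in [8] do not maximize (1). They use the multi-output criterion
$$\mathbf G\mapsto\sum_i|\kappa_4^{(y_i)}|^\alpha,\qquad \mathbf y=\mathbf G\mathbf s,\quad \mathbf G\text{ orthogonal},\quad\alpha\ge1. \tag{5}$$
Its maxima follow from the usual device of summing over the rows of $\mathbf G$ (compare [1]).

**Proposition 4.** *Under A1, an orthogonal $3\times3$ matrix maximizes (5) if and only if one row belongs to $V_3$ and the other two are maximizers in Proposition 3.*

*Proof.* Let $r_i=G_{i1}^2+G_{i2}^2\in[0,1]$, so that $\sum_ir_i=2$. By (2) and (3),
$$|\kappa_4^{(y_i)}|\le mr_i^2+2(1-r_i)^2\le mr_i+2(1-r_i),$$
and the second inequality is strict unless $r_i\in\{0,1\}$. Convexity gives $|\kappa_4^{(y_i)}|^\alpha\le r_im^\alpha+(1-r_i)2^\alpha$. Hence (5) is at most $2m^\alpha+2^\alpha$, with equality exactly for the stated matrices. Such matrices exist, because each of $V_1$ and $V_2$ contains an orthonormal pair. □

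Thus (5) always extracts $s_3$. It separates $s_1$ from $s_2$ if $\kappa<-1$, and mixes them with equal weights if $\kappa>-1$. The same dichotomy holds when $s_3$ is absent, by Proposition 3 applied to each row.

This is what [8, Tables 3 and 4] report for $\kappa\approx-1.31$ and $\kappa=-0.125$. Both the printed threshold $-\frac27$ and the correct threshold $-1$ lie between these two values, so the experiments could not reveal the error. In particular, the example with $\kappa=-0.125$ used in the second part of [8] remains one where the kurtosis fails.

### 4.3 Four pairwise independent sources

Polynomial systems are also used in [8, Propositions 3 and 4], for the following model taken from [10]:

**A2.** The sources $s_1,s_2,s_3$ are independent and uniform on $\{-1,+1\}$, and $s_4=s_1s_2s_3$.

These two results are correct, and a change of basis proves both. Let $\mathbf e_1,\dots,\mathbf e_4$ be the canonical row vectors, let $\mathbf 1=(1,1,1,1)$, and let $W$ consist of the 16 vectors $\pm\mathbf e_i$ and $\pm(\frac12\mathbf 1-\mathbf e_i)$.

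**Proposition 5.** *Under A2, the set of minimizers of $J(\mathbf g)\triangleq\mathbb E\{(y^2-1)^2\}$ on $\mathbb R^4$ is $W$. On the unit sphere, $-2\le\kappa_4^{(y)}\le1$, and $\kappa_4^{(y)}=-2$ exactly on $W$. Hence $W$ is also the set of maximizers of $-\kappa_4^{(y)}$ and of $|\kappa_4^{(y)}|$ on this sphere.*

*Proof.* The vector $\mathbf s$ is uniform on the eight sign vectors whose entries have product $+1$. Up to sign, these are the columns of the symmetric matrix
$$\mathbf H=\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},\qquad \mathbf H^2=4\mathbf I .$$
With $\mathbf h=\mathbf g\mathbf H$, we get $J=\frac14\sum_j(h_j^2-1)^2$. As $\mathbf H$ is invertible, $J$ has exactly 16 zeros, given by $\mathbf h\in\{-1,1\}^4$. The 16 elements of $W$ are such zeros, since $\mathbf e_i\mathbf H$ and $(\frac12\mathbf 1-\mathbf e_i)\mathbf H=2\mathbf e_1-\mathbf e_i\mathbf H$ are sign vectors.

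If $\|\mathbf g\|=1$, then $\sum_jh_j^2=4$ and $\mathbb E\{y^2\}=1$. Consequently $\kappa_4^{(y)}=J-2$, and
$$\kappa_4^{(y)}=\tfrac14\sum_jh_j^4-3\le\tfrac14\Big(\sum_jh_j^2\Big)^2-3=1. \qquad\square$$

## 5 Conclusion

For the sources $(a,a\epsilon,\epsilon)$, the kurtosis of a normalized output is a combination of $\kappa$, $2\kappa+3$ and $-2$, with non-negative weights whose sum is at most one. Finding all global maxima of its modulus therefore amounts to comparing three numbers. This removes the computer algebra from the analysis in [8] and corrects its conclusions: the absolute kurtosis is a MISO contrast exactly for $\kappa<-\frac12$ with three sources, and exactly for $\kappa<-1$ with the first two.
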